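\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\Pb}{\overline{\Phi}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{Copulas of a Time-Changed Brownian Motion under Independence of Order $k$:\\ Exponential Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sauri and Zinn estimate the conditional copula of a time-changed Brownian motion $W_T$ whose clock $T$ is independent of $W$. We ask how far this assumption can be relaxed. Let $T$ be continuous, strictly increasing, unbounded, and independent only of each set of $k$ values of $W$. We prove that the conditional copulas of all dimensions are then within $Ke^{-ck}$ of their Gaussian form, with absolute constants. The plug-in estimator asymptotically achieves this accuracy on compact time intervals that exclude zero. Conversely, no estimator can guarantee an error below a constant times $e^{-5k}$, even from a continuously observed path. The main step shows that a continuous process with the $k$-dimensional marginals of Brownian motion has all its one-sided boundary crossing probabilities within $Ke^{-ck}$ of the Brownian ones.
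\end{abstract}

\section{Introduction}

By Sklar's Theorem, the temporal dependence of a process $X$ with continuous margins is described by the copulas of the vectors $(X_{t_1},\dots,X_{t_d})$. For a Markov process the bivariate copulas determine the rest, and for Brownian motion they are explicit \cite{DNO}. Sauri and Zinn \cite{SZ} consider
\begin{equation}\label{model}
X_t=W_{T_t},\qquad t\ge0,
\end{equation}
where the clock $T$ is independent of the Brownian motion $W$. Such processes are known as Ocone martingales \cite{VY}. Given $T$, their copulas are Brownian copulas evaluated at the clock. Sauri and Zinn replace $T$ by the realized variation and obtain a consistent, asymptotically mixed Gaussian estimator of the bivariate conditional copulas.

Their limit theorems do not use independence. It serves to identify the limit with the conditional copula, and to pass from pairs of times to any number of times. In this paper we measure how much independence these two steps require. We assume only that $T$ is independent of $(W_{r_1},\dots,W_{r_k})$ for each choice of $k$ times. The first step needs no more than $k=2$. This is a large extension: for every $k$ we construct such models in which $T$ is a function of $W$, and in which the squared volatility has the law of the Cox--Ingersoll--Ross process simulated in \cite{SZ}. The second step fails for every finite $k$, and the copulas of dimension $k+1$ have no estimator that is consistent in all these models. Our main result is that the worst error over all dimensions is nevertheless $e^{-\Theta(k)}$. We do not determine the constant in the exponent.

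Given the clock, $W$ is a weak Brownian motion of order $k$, that is, it has the $k$-dimensional marginals of Brownian motion. F\"ollmer, Wu and Yor \cite{FWY} showed that such processes exist for every $k$ and can be singular with respect to Wiener measure. For $k=1$ see also \cite{BLPS}. We know of no earlier estimate of their boundary crossing probabilities. The closest quantitative result we know is that of Even, Goldreich, Luby, Nisan and Veli\v{c}kovi\'c \cite{EGLNV}: a law with the $k$-dimensional marginals of a \emph{product} measure gives each rectangle the right probability up to $e^{-\Omega(k)}$. See \cite{BGP} for related questions. For $d$ arbitrary events, in contrast, the probabilities of the $k$-fold intersections say little about the union unless $k$ is at least of order $\sqrt d$ \cite{LN}. Brownian values are strongly dependent, and crossings come in arbitrarily large clusters. We show that the dimension-free exponential bound of the product case still holds. The new ingredient is a recursive martingale expansion whose remainder contracts by an absolute factor at each step.

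Section \ref{sec:back} fixes the model and the notation. Section \ref{sec:res} contains the upper bound, the lower bound and the example. All proofs are in Section \ref{sec:proofs}.

\section{Background}\label{sec:back}

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\Pb=1-\Phi$. The letter $K$ denotes an absolute constant that may change from line to line.

\subsection{Copulas under independence of order $k$}

A \emph{clock} is a continuous, strictly increasing process $T$ with $T_0=0$ and $T_t\to\infty$. We consider \eqref{model}, where $W$ is a Brownian motion in some filtration and $T$ is a clock made of stopping times. Thus $X$ is a continuous local martingale with quadratic variation $T$. For $k\ge1$ we write $X\in\M_k$ if
\begin{equation}\label{ind}
T\text{ is independent of }(W_{r_1},\dots,W_{r_k})\quad\text{for all }r_1,\dots,r_k\ge0.
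\end{equation}
The classes $\M_k$ decrease, and their intersection consists of the models with $T$ independent of $W$.

A \emph{weak Brownian motion of order $k$} is here a continuous process on $[0,\infty)$ whose marginals of dimension at most $k$ are those of $W$. Let $X\in\M_k$ and fix a regular conditional law of $W$ given $T$. By \eqref{ind} at rational times and continuity of paths, it is almost surely the law of a weak Brownian motion of order $k$. In particular $X_t$ is conditionally $N(0,T_t)$. For $\bt\in(0,\infty)^d$ and $\bu\in[0,1]^d$, the conditional copula is therefore
\[
C(\bt;\bu)=\P\big(X_{t_i}\le\sqrt{T_{t_i}}\,\Phi^{-1}(u_i),\ i\le d\ \big|\ T\big).
\]
We compare it with the Brownian copula
\[
\psi(\br;\bu)=\P\big(W_{r_i}\le\sqrt{r_i}\,\Phi^{-1}(u_i),\ i\le d\big),\qquad \br\in(0,\infty)^d,
\]
evaluated at $T_\bt=(T_{t_1},\dots,T_{t_d})$. For $d\le k$ we have $C(\bt;\bu)=\psi(T_\bt;\bu)$. For $d=2\le k$ this is the conditional copula of \cite{SZ}. Hence their Theorems 1 and 2 and Corollary 1, under their remaining hypotheses, are statements about the true conditional copula throughout $\M_2$.

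\subsection{Functions of low degree}

A function on $\R^d$ has \emph{degree at most $k$} if it is a finite sum of bounded Borel functions, each depending on at most $k$ coordinates (compare \cite{GOWZ}). Degrees add under multiplication. Two laws with the same marginals of dimension at most $k$ give such a function the same expectation.

We will also use Nelson's hypercontractive inequality \cite{Nel} in the following form. If $Z,Z'$ are jointly Gaussian standard normal variables with correlation $\varrho\in[0,1]$, then for all Borel $g,g'$,
\begin{equation}\label{nelson}
\E|g(Z)g'(Z')|\le\|g(Z)\|_{1+\varrho}\,\|g'(Z')\|_{1+\varrho}.
\end{equation}

\section{Estimating the conditional copulas in $\M_k$}\label{sec:res}

Our main result bounds the effect of the dependence that \eqref{ind} leaves open.

\begin{theorem}\label{upper}
There are absolute constants $K,c>0$ such that the following hold for every $k\ge1$.
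\begin{enumerate}
\item[(a)] If $Y$ is a weak Brownian motion of order $k$, then for every function $b:(0,\infty)\to(-\infty,\infty]$,
\[
\big|\P(Y_r\le b(r)\text{ for all }r>0)-\P(W_r\le b(r)\text{ for all }r>0)\big|\le Ke^{-ck}.
\]
\item[(b)] If $X\in\M_k$, then almost surely
\[
\sup_{d\ge1}\ \sup_{\bt\in(0,\infty)^d}\ \sup_{\bu\in[0,1]^d}|C(\bt;\bu)-\psi(T_\bt;\bu)|\le Ke^{-ck}.
\]
\end{enumerate}
\end{theorem}

The proof allows $c=10^{-4}$, which we have not tried to optimize. The bound passes to unconditional copulas. Indeed, $X$ has the same margins as the independent model with the same clock law, and averaging (b) shows that their joint distribution functions differ by at most $Ke^{-ck}$.

Now fix $0<t_0<\mathscr T$ and suppose that $X$ is observed at the times $i/n\le\mathscr T$. Let $[X]^n_t=\sum_{1\le i\le nt}(X_{i/n}-X_{(i-1)/n})^2$. The estimator of \cite{SZ}, written in any dimension, is
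\[
C^n(\bt;\bu)=\psi([X]^n_{t_1},\dots,[X]^n_{t_d};\bu).
\]
We set it to zero if some $[X]^n_{t_i}$ vanishes. Its error over all dimensions is
\[
\rho(C^n,C)=\sup_{d\ge1}\ \sup_{\bt\in[t_0,\mathscr T]^d}\ \sup_{\bu\in[0,1]^d}|C^n(\bt;\bu)-C(\bt;\bu)|.
\]

\begin{corollary}\label{plug}
If $X\in\M_k$, then for every $\varepsilon>0$, with the constants of Theorem \ref{upper},
\[
\P\big(\rho(C^n,C)>Ke^{-ck}+\varepsilon\big)\to0,\qquad n\to\infty.
\]
\end{corollary}

The next result shows that an exponential term is unavoidable, whatever the estimator and the sampling frequency.

\begin{theorem}\label{lower}
There is $\kappa>0$, depending only on $\mathscr T/t_0$, with the following property. For every $k\ge1$ there are $\bs\in[t_0,\mathscr T]^{k+1}$, a number $\gamma_k\ge\kappa e^{-5k}$, and two models $\P_0,\P_1$ in $\M_k$ with smooth clocks satisfying $1\le T'\le2$, such that for $\bu=(\frac12,\dots,\frac12)$:
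\begin{enumerate}
\item[(a)] under $\P_0$ the clock is independent of $W$, while under $\P_1$ almost surely $|C(\bs;\bu)-\psi(T_\bs;\bu)|=\gamma_k$;
\item[(b)] every measurable function $\widehat C$ of the whole path of $X$ satisfies
\[
\max_{i=0,1}\P_i\big(|\widehat C-C(\bs;\bu)|\ge\gamma_k/2\big)\ge\tfrac13,
\]
where $C$ is the conditional copula of the model $\P_i$.
\end{enumerate}
\end{theorem}

For $k=2$ the bivariate copulas of these models are estimated at rate $\sqrt n$ by \cite{SZ}, yet no estimator of the trivariate ones is consistent in both. Part (a) also shows that neither part of Theorem \ref{upper} can hold with $c>5$.

\subsection{A clock that is a function of the Brownian motion}

Condition \eqref{ind} might be thought to force approximate independence of $T$ and $W$ when $k$ is large. In fact it is compatible with complete dependence.

\begin{theorem}\label{pure}
Let $\nu$ be the law of a clock whose germ $\sigma$-field $\bigcap_{t>0}\sigma(T_s:s\le t)$ is trivial. For every $k$ there is $X=W_T\in\M_k$ such that $T$ has law $\nu$ and every $T_t$ is a stopping time of the completed natural filtration of $W$. If the germ $\sigma$-field is not trivial, no clock with law $\nu$ consists of such stopping times.
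\end{theorem}

For example, let $T_t=\int_0^t\sigma_s^2\,ds$, where $\sigma^2$ is the Cox--Ingersoll--Ross process of the simulation study in \cite{SZ}. It is positive and ergodic, and it is a strong solution with a deterministic initial value. So $T$ is a clock, and its germ is trivial by Blumenthal's law. Theorem \ref{pure} gives a model $X=\int\sigma\,dB$, with $B=\int\sigma^{-1}dX$, in which $\sigma$ is a function of $W$. The whole volatility path and any $k$ values of $X$ have exactly the same joint law as in the independent model. By Theorem \ref{upper}, all the remaining copulas agree up to $Ke^{-ck}$.

\section{Proofs}\label{sec:proofs}

The first two lemmas concern a walk $Y_0=y,Y_1,\dots,Y_d$ with independent centred Gaussian increments of positive variances. Fix real $b_1,\dots,b_d$ and put
\[
\eta_j=\mathbf 1\{Y_j\le b_j\},\qquad \chi_j=1-\eta_j,\qquad f_j=\prod_{i>j}\eta_i,\qquad q_j=\E[f_j\mid Y_j].
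\]
We regard these as functions of the coordinates. Conditional expectations are computed with the Gaussian transition and bridge kernels, so they are defined everywhere and are jointly Borel in the starting point. Let $\HH_j=\sigma(Y_j,\dots,Y_d)$ and $\tau=\sqrt{77/81}$.

\begin{lemma}\label{L2}
For all $m\ge0$ and $0\le j\le d$ there is a function $p_j^m$ such that, for every value of $Y_j$,
\[
\E[(f_j-p_j^m)^2\mid Y_j]\le\tau^m\sqrt{q_j}.
\]
It is a finite sum of bounded Borel functions, each depending on $Y_j$ and on at most $2m$ of $Y_{j+1},\dots,Y_d$.
\end{lemma}

\begin{proof}
Take $p_d^m=1$ for all $m$, and $p_j^0=0$ for $j<d$. Suppose that the claim holds for $m$ and all $j$. We construct $p_0^{m+1}$. The other indices are treated in the same way, by restarting the walk at $Y_j$.

Write $q=q_0>0$. Let $\HH_{d+1}$ be trivial and $\eta_{d+1}=f_{d+1}=q_{d+1}=p^m_{d+1}=1$. For $1\le j\le d+1$ define
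\[
h_j=\E[\eta_1\cdots\eta_{j-1}\mid\HH_j],\qquad g_j=\eta_jq_j.
\]
Then $h_1=1$ and $h_{d+1}=q$. For $j\le d$, the Markov property shows that $h_j$ is a function of $Y_j$ (and $y$). The variables $D_j=h_j\eta_j-h_{j+1}$ satisfy $\E[D_j\mid\HH_{j+1}]=0$, and by telescoping
\[
f_0=q+\sum_{j=1}^dD_j\eta_{j+1}f_{j+1}.
\]
Set $p_0^{m+1}=q+\sum_{j=1}^dD_j\eta_{j+1}p^m_{j+1}$. Each of its terms involves $Y_0$ and at most $2m+2$ other coordinates. The summands of $f_0-p_0^{m+1}$ are backward martingale differences, hence orthogonal. The induction hypothesis and the Markov property give
\[
\E(f_0-p_0^{m+1})^2\le\tau^mU,\qquad U:=\sum_{j=1}^d\E\big[D_j^2\sqrt{g_{j+1}}\big].
\]
It remains to prove that $U^2\le\frac{77}{81}q$.

Put $\alpha_j=\E[h_j^2g_j]/q$, $\beta_j=\E h_j^2$ and $\pi_j=\E h_j$. Since $\E[h_jg_j]=q$, all three lie in $[0,1]$, and they equal $1$ for $j=1$. Using $\E[g_{j+1}\mid Y_j]=q_j$ we find
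\begin{equation}\label{tele}
\E[D_j^2g_{j+1}]=q(\alpha_j-\alpha_{j+1}),\qquad
\E D_j^2=\beta_j-\beta_{j+1}-\E[\chi_jh_j^2].
\end{equation}
The sequence $\pi_j$ decreases from $1$ to $q$. We distinguish two cases.

Suppose that no $\pi_j$ lies in $[\frac13,\frac23]$. Then either $q>\frac23$, or for some $j$
\[
\E[\chi_jh_j^2]\ge(\E[\chi_jh_j])^2=(\pi_j-\pi_{j+1})^2\ge\tfrac19.
\]
In both situations the Cauchy--Schwarz inequality and \eqref{tele} yield
\[
U^2\le q\Big(1-q^2-\sum_j\E[\chi_jh_j^2]\Big)\le\tfrac89q.
\]

Suppose instead that $\pi_i\in[\frac13,\frac23]$. Apply Cauchy--Schwarz separately to the sums over $j<i$ and $j\ge i$. By \eqref{tele},
\begin{equation}\label{split}
U/\sqrt q\le\sqrt{(1-\alpha_i)(1-\beta_i)}+\sqrt{\alpha_i\beta_i}\le\sqrt{1-(\alpha_i-\beta_i)^2}.
\end{equation}
For the last step write $\alpha_i=\sin^2a$ and $\beta_i=\sin^2a'$ with $a,a'\in[0,\pi/2]$. The middle term is then $\cos(a-a')$, and $\alpha_i-\beta_i=\sin(a-a')\sin(a+a')$.

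Both $h_i$ and $g_i$ are non-increasing functions of $Y_i$ (constants if $i=d+1$). Indeed, raising $Y_i$ raises the conditional means of the other coordinates and leaves their conditional covariance unchanged. Chebyshev's association inequality under the probability $h_i\,d\P/\pi_i$ gives
\[
\pi_i\,\E[h_i^2g_i]\ge\E[h_i^2]\,\E[h_ig_i],
\]
that is, $\alpha_i\ge\beta_i/\pi_i$. As $\beta_i\ge\pi_i^2$, we get $\alpha_i-\beta_i\ge\pi_i(1-\pi_i)\ge\frac29$. Now \eqref{split} gives $U^2\le\frac{77}{81}q$.
\end{proof}

A weak Brownian motion may be singular, so we need pointwise bounds in place of $L^2$ approximations. We use the squaring device of Bazzi \cite{Baz} and Razborov \cite{Raz}. A weighted maximal inequality lets us avoid the usual loss of a power of $d$.

\begin{lemma}\label{sand}
Let $N=\sum_{j=1}^d\chi_j$, and let $(Y_1',\dots,Y_d')$ have the same marginals of dimension at most $4m+3$ as $(Y_1,\dots,Y_d)$. Then
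\[
\big|\P(Y'_j\le b_j,\ j\le d)-\P(Y_j\le b_j,\ j\le d)\big|\le7\tau^m\,\E N^4.
\]
\end{lemma}

\begin{proof}
Splitting according to the last violated constraint gives $1-f_i=\sum_{j>i}\chi_jf_j$. Put
\[
e_j=f_j-p_j^m,\qquad F_i=1-\sum_{j>i}\chi_jp_j^m,\qquad S_i=F_i-f_i=\sum_{j>i}\chi_je_j.
\]
Since $f_iS_i=0$, we have $F_i^2=f_i+S_i^2$. Hence, everywhere on $\R^d$,
\[
1-\sum_{i=1}^d\chi_iF_i^2\ \le\ f_0\ \le\ F_0^2.
\]
The two outer functions have degree at most $4m+3$. They differ from $f_0$ by $\sum_i\chi_iS_i^2$ and $S_0^2$. It therefore suffices to prove that
\begin{equation}\label{carl}
\E[S_i^2\mid Y_i]\le7\tau^m\,\E\Big[\Big(\sum_{j>i}\chi_j\Big)^3\ \Big|\ Y_i\Big].
\end{equation}
By restarting the walk we may take $i=0$. Let
\[
R_j=1+\sum_{l<j}\chi_l,\qquad w_j=\E[R_j^{-2}\mid\HH_j],\qquad M_j=\E[S_0\mid\HH_j].
\]
Then $w_j$ is a function of $Y_j$, and $1/w_j\le\E[R_j^2\mid Y_j]$ by Jensen's inequality. Since $\chi_je_j$ is $\HH_j$-measurable,
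\[
\E S_0^2=\sum_j\E[\chi_je_jM_j]\le\Big(\sum_j\E[\chi_je_j^2/w_j]\Big)^{1/2}\Big(\sum_j\E[\chi_jw_jM_j^2]\Big)^{1/2}.
\]
Along the indices with $\chi_j=1$, the variable $R_j$ takes the values $1,\dots,N$. By Lemma \ref{L2}, the first sum is at most $\tau^m\E\sum_j\chi_jR_j^2\le\tau^m\E N^3$. By Doob's inequality, the second is
\[
\E\sum_j\chi_jR_j^{-2}M_j^2\le\frac{\pi^2}{6}\,\E\max_jM_j^2\le7\,\E S_0^2.
\]
This proves \eqref{carl}.
\end{proof}

We next pass to the stationary Markov process $V_a=e^{-a/2}W_{e^a}$, $a\in\R$, whose correlation function is $e^{-|a-a'|/2}$. Given finitely many distinct times $a_j$ and real levels $z_j$, put $\lambda_j=\max(z_j,1)$. For $x\in[0,1]$ let
\[
N_x=\#\{j:V_{a_j}>z_j-x/\lambda_j\},\qquad \mu(x)=\E N_x.
\]
The function $\varphi/\Pb$ is increasing and is at most $\lambda+1/\lambda$ at $\lambda>0$. Hence
\begin{equation}\label{mills}
\varphi(z)\le2\lambda_j\Pb(z)\quad(z\le z_j),\qquad \Pb(z_j-x/\lambda_j)\le e^{2x}\,\Pb(z_j)\quad(x\ge0).
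\end{equation}

\begin{lemma}\label{count}
For $x\in[0,1]$ we have $0\le\P(N_0=0)-\P(N_x=0)\le2x$. Suppose moreover that, for some $\delta\in(0,1]$,
\begin{equation}\label{sep}
|a_i-a_j|\ge\delta\max(\lambda_i^{-2},\lambda_j^{-2}),\qquad i\ne j.
\end{equation}
Then $\operatorname{Var}N_x\le K\delta^{-2}\mu(x)$ and $\E N_x^4\le K(\mu(x)+\delta^{-2})^4$.
\end{lemma}

\begin{proof}
Write $y_j=z_j-x/\lambda_j$. For the first claim we follow an argument of Nazarov \cite{Naz}. Represent $V_{a_j}=\langle n_j,Z\rangle$, with $Z$ a standard Gaussian vector and $n_j$ linearly independent unit vectors. Let $c_j=\P(V_{a_i}\le y_i,\ i\ne j\mid V_{a_j}=y_j)$. Consider the points $w+tn_j$, where $t>0$ and $w$ lies in the $j$th facet of the polyhedron $\{\langle n_i,\cdot\rangle\le y_i\text{ for all }i\}$. They form a set of Gaussian measure $\Pb(y_j)c_j$. These sets are disjoint, because $w$ is the point of the polyhedron nearest to $w+tn_j$. By \eqref{mills},
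\[
-\frac{d}{dx}\P(N_x=0)=\sum_j\frac{\varphi(y_j)c_j}{\lambda_j}\le2\sum_j\Pb(y_j)c_j\le2.
\]

For the moments, number the times in increasing order. Let $\chi_j$ be the indicator of $V_{a_j}>y_j$, and put $v_j=\Pb(y_j)^{1/2}$ and $L_j=-\log\Pb(y_j)$. Then $|v|^2=\mu(x)$. Also $1+L_j\ge\lambda_j^2/2$: this is trivial if $z_j<1$, and otherwise $L_j\ge(z_j-1/z_j)^2/2$.

Let $(P_s)$ be the transition semigroup of $V$ on $L^2(\varphi\,dz)$, and let $\Pi_j$ be multiplication by the indicator of $(y_j,\infty)$. Let $A_{ij}$ be the operator norm of $\Pi_iP_{|a_i-a_j|}\Pi_j$. The matrix $A$ is symmetric, and by the Markov property
\begin{equation}\label{chain}
\E[\chi_{i_1}\cdots\chi_{i_l}]\le v_{i_1}A_{i_1i_2}\cdots A_{i_{l-1}i_l}v_{i_l},\qquad i_1\le\dots\le i_l.
\end{equation}
For $i\ne j$ put $s=|a_i-a_j|$, $\theta=\tanh(s/4)$ and $L=(L_i+L_j)/2$. With $\varrho=e^{-s/2}$ we have $\frac1{1+\varrho}-\frac12=\frac\theta2$. So \eqref{nelson} and H\"older's inequality give
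\[
A_{ij}\le e^{-\theta L}=v_iv_j+B_{ij},\qquad B_{ij}:=e^{-\theta L}-e^{-L}.
\]
If $s\le1$, then $B_{ij}\le e^{-Ls/5}$. If $s>1$, then $B_{ij}\le(1-\theta)Le^{-\theta L}\le2e^{-s/2}Le^{-L/5}$. Since $1+L\ge\lambda_i\lambda_j/2$, in both cases
\[
B_{ij}\le\frac{K}{(1+L)^2s^2}\le\frac{K}{\lambda_i^2\lambda_j^2(a_i-a_j)^2}.
\]
By \eqref{sep}, the open intervals of length $\delta/\lambda_j^2$ centred at the $a_j$ are disjoint. For $j\ne i$, each point of the $j$th interval is within $\frac32|a_i-a_j|$ of $a_i$. Therefore
\[
\sum_{j\ne i}\frac1{\lambda_j^2(a_i-a_j)^2}\le\frac9{4\delta}\int_{|a|\ge\delta/(2\lambda_i^2)}\frac{da}{a^2}=\frac{9\lambda_i^2}{\delta^2}.
\]
Set $B_{ii}=1$. The symmetric non-negative matrix $B$ has row sums, and hence operator norm, at most $K\delta^{-2}$. Moreover $A\le vv^{\top}+B$ entrywise. Now \eqref{chain} yields
\[
\E N_x^2\le\mu(x)^2+\|B\|\mu(x),\qquad \E N_x^4\le24\,v^\top A^3v\le24\,\mu(x)\big(\mu(x)+\|B\|\big)^3.\qedhere
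\]
\end{proof}

The following lemma controls crossings between the times $a_j$. It uses only bivariate marginals.

\begin{lemma}\label{miss}
Let $V'$ be a continuous process with the bivariate marginals of $V$. For $a_0,z\in\R$, $\lambda=\max(z,1)$ and $\delta\in(0,1]$,
\[
\P\Big(V'_{a_0}\le z-\delta^{1/4}/\lambda,\ \max_{|a-a_0|\le\delta/\lambda^2}V'_a>z\Big)\le K\delta^4\,\Pb(z).
\]
\end{lemma}

\begin{proof}
For $l\ge0$ put
\[
s_l=2^{-l}\delta/\lambda^2,\qquad G_l=\{a_0+is_l:i\in\mathbb Z,\ |i|<2^l\},\qquad y_l=z-(2^{-l}\delta)^{1/4}/\lambda.
\]
On the event in question there is, by continuity, a least $l$ with $\max_{G_l}V'>y_l$, and $l\ge1$. Thus some $a\in G_l\setminus G_{l-1}$ has $V'_a>y_l$, while its neighbour $a'\in G_{l-1}$ in the direction of $a_0$ has $V'_{a'}\le y_{l-1}$.

For a fixed pair $a,a'$ of this kind, let $Z=(V'_a-V'_{a'})/\sqrt{s_l}$. The vector $(Z,V'_a)$ is centred Gaussian, with $\operatorname{Var}Z\le1$ and $\operatorname{Cov}(Z,V'_a)\le\sqrt{s_l}/2\le1/\lambda$. The two inequalities above imply $Z>w_l:=\frac16(2^l/\delta)^{1/4}$. By exponential tilting,
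\[
\P(V'_a>y_l,\ Z>w_l)\le e^{-w_l}\,\E[e^Z;V'_a>y_l]\le e^{1/2-w_l}\,\Pb(z-2/\lambda).
\]
We conclude by \eqref{mills} and $\sum_{l\ge1}2^{l+1}e^{-w_l}\le K\delta^4$.
\end{proof}

Our examples rest on two further lemmas. The first is a version of the product construction of \cite{FWY}. For $J=[a,a']$ write $\Delta(J)=W_{(a+a')/2}-\frac12(W_a+W_{a'})$.

\begin{lemma}\label{parity}
Let $J_{\alpha,i}$ be compact intervals with non-empty, disjoint interiors, where $1\le i\le k+1$ and $\alpha$ ranges over a countable set. Then the variables $\xi_\alpha=\prod_{i=1}^{k+1}\sgn\Delta(J_{\alpha,i})$ are independent fair signs. The family $(\xi_\alpha)$ is independent of $(W_{r_1},\dots,W_{r_k})$ for all $r_1,\dots,r_k\ge0$.
\end{lemma}

\begin{proof}
For each $\alpha$ select an interval $J_{\alpha,i}$ whose interior contains no $r_j$. The selected variables $\Delta(J_{\alpha,i})$ are uncorrelated with one another, with the unselected ones, and with the $W_{r_j}$. All these variables are jointly Gaussian. Hence, given the unselected variables and the $W_{r_j}$, the $\xi_\alpha$ are independent fair signs.
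\end{proof}

The second is a form of Vershik's lacunary isomorphism theorem (see \cite{ES}). We include a proof for completeness.

\begin{lemma}\label{vershik}
Let $A$ be a continuous process on $[0,\infty)$ with trivial germ $\sigma$-field at zero, and let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. There are numbers $\infty=a_1>a_2>\cdots$ tending to $0$ and a copy of $A$ whose restriction to $[0,a_j)$ is, for every $j$, almost surely a measurable function of $(U_i)_{i\ge j}$.
\end{lemma}

\begin{proof}
Take the $U_i$ independent of $A$. Let $Z(a)\in[0,1]$ be the image of $A|_{[0,a)}$ under a Borel injection, and let $Q_a$ be its quantile function. For $a'<a$ let $Q_{a,a'}(\cdot,z)$ be its conditional quantile function given $Z(a')=z$. By backward martingale convergence and triviality of the germ, the conditional laws converge weakly to the unconditional law, almost surely, as $a'=1/n\to0$. Hence
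\begin{equation}\label{quant}
Q_{a,a'}(U_i,Z(a'))\to Q_a(U_i)\quad\text{almost surely},
\end{equation}
and both sides have the law of $Z(a)$.

Suppose that $a_1,\dots,a_m$ have been chosen. For $j\le m$ let $H_{j,m}(z)$ be the value $z_j$ obtained from $z_m=z$ by the recursion $z_i=Q_{a_i,a_{i+1}}(U_i,z_{i+1})$. It is a Borel function of $(z,U_j,\dots,U_{m-1})$. If random vectors with a common law converge in probability, then by Lusin's theorem their images under a Borel map converge to the image of the limit. By \eqref{quant} we can thus choose $0<a_{m+1}<\min(a_m,1/m)$ so that
\begin{equation}\label{lac}
\E\big|H_{j,m}\big(Q_{a_m,a_{m+1}}(U_m,Z(a_{m+1}))\big)-H_{j,m}\big(Q_{a_m}(U_m)\big)\big|\le1/m,\qquad j\le m.
\end{equation}

Kolmogorov's extension theorem now gives a sequence $(Z_m,U_m)_{m\ge1}$ with $Z_m=Q_{a_m,a_{m+1}}(U_m,Z_{m+1})$, in which $Z_{m+1}$ has the law of $Z(a_{m+1})$ and is independent of the independent uniform variables $U_1,\dots,U_m$. Since $Z(a_{m+1})$ determines all later terms, $(Z_m)$ has the law of $(Z(a_m))$. By \eqref{lac}, $Z_j$ is an $L^1$ limit of functions of $(U_i)_{i\ge j}$. The process encoded by $Z_1$ is the required copy.
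\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Part (b) follows by applying (a) to the conditional law of $W$ given $T$. In (a), the event is an intersection of closed subsets of the separable space $C[0,\infty)$, so countably many of the constraints define it. By monotone convergence it suffices to treat finitely many finite constraints. We may assume $k\ge3$.

Let $P$ and $Q$ be the laws of $(e^{-a/2}W_{e^a})$ and $(e^{-a/2}Y_{e^a})$, and let $V$ now denote the coordinate process. We must compare the probabilities of
\[
E=\{V_{a_i}\le z_i,\ i\le d\}.
\]
Put $m=\lfloor(k-3)/4\rfloor$, $\delta=\tau^{4m/49}$ and $\varepsilon=\delta^{1/4}$.

We first thin the constraints. Go through them in order of non-decreasing $z_i$, and keep $i$ unless $|a_i-a_j|\le\delta/\lambda_j^2$ for some $j$ already kept. The kept constraints satisfy \eqref{sep}. Define $N_x$ and $\mu(x)$ using only these. Clearly $E\subset\{N_0=0\}$.

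Suppose that $\mu(0)>\delta^{-3}$. The mean and variance of $N_0$ are the same under $P$ and $Q$. By Chebyshev's inequality and Lemma \ref{count}, both $P(E)$ and $Q(E)$ are at most $K\delta$.

Suppose now that $\mu(0)\le\delta^{-3}$. Every discarded $i$ has $|a_i-a_j|\le\delta/\lambda_j^2$ and $z_i\ge z_j$ for some kept $j$. So if $N_\varepsilon=0$ and $E$ fails, the event of Lemma \ref{miss} occurs at some kept $(a_j,z_j)$. Under either law this has probability at most $K\delta^4\mu(0)\le K\delta$. Hence
\[
Q(N_\varepsilon=0)-K\delta\le Q(E)\le Q(N_0=0),
\]
and the same holds for $P$. By \eqref{mills}, $\mu(\varepsilon)\le e^2\delta^{-3}$. Lemmas \ref{sand} and \ref{count} therefore give
\[
|Q(N_x=0)-P(N_x=0)|\le K\tau^m\delta^{-12},\qquad x\in\{0,\varepsilon\},
\]
as well as $P(N_0=0)-P(N_\varepsilon=0)\le2\varepsilon$.

In both cases
\[
|Q(E)-P(E)|\le K(\delta^{1/4}+\tau^m\delta^{-12})\le K\tau^{m/49}.
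\]
Since $m\ge(k-6)/4$, this is (a) with $c=\log(1/\tau)/196>10^{-4}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{plug}]
Fix a compact interval $I\subset(0,\infty)$ and a smooth function $\phi$ with compact support in $(0,\infty)$ such that $\phi(r)=\sqrt r$ on $I$. Let $\omega$ be the modulus of continuity of $W_r/\sqrt r$ on $I$. If $\br,\br'\in I^d$ and $\max_i|r_i-r_i'|\le h$, then for all $x>0$ and all $\bu$,
\[
|\psi(\br;\bu)-\psi(\br';\bu)|\le\P(\omega(h)>x)+d_{\mathrm{TV}}(W,W+x\phi),
\]
where $d_{\mathrm{TV}}$ is the total variation distance between the laws. The last term tends to zero with $x$, by the Cameron--Martin formula. So the left side tends to zero with $h$, uniformly in $d$, $\br$, $\br'$ and $\bu$.

For every continuous local martingale, $\sup_{t\le\mathscr T}|[X]^n_t-T_t|\to0$ in probability. Also, $[T_{t_0},T_{\mathscr T}]$ lies in the interior of $I$ with probability as close to one as we wish, if $I$ is large. Thus $C^n(\bt;\bu)-\psi(T_\bt;\bu)\to0$ in probability, uniformly over $d$, $\bt\in[t_0,\mathscr T]^d$ and $\bu$. Theorem \ref{upper}(b) finishes the proof.
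\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $t_*=(t_0+\mathscr T)/2$. Divide $[t_0,t_*]$ into intervals $J_1,\dots,J_{k+1}$ of equal length $\ell$, with midpoints $s_i$, and put $\xi=\prod_i\sgn\Delta(J_i)$. Choose a smooth $\phi:[0,\infty)\to[0,1]$ that vanishes exactly on $[0,t_*]$. For a random sign $\zeta$ set
\[
T_t=t+\mathbf 1\{\zeta=1\}\int_0^t\phi(s)\,ds.
\]
Under $\P_0$ let $\zeta$ be a fair sign independent of $W$, and under $\P_1$ let $\zeta=\xi$. In both cases $W$ remains a Brownian motion if $\zeta$ is revealed at time $t_*$, and the $T_t$ are then stopping times. Both models belong to $\M_k$, the second by Lemma \ref{parity}. Note that $\sigma(T)=\sigma(\zeta)$ and $T_\bs=\bs$.

Let $G=\{W_{s_i}\le0,\ i\le k+1\}$, so that $\psi(T_\bs;\bu)=\P(G)$. Then $C(\bs;\bu)$ equals $\P(G)$ under $\P_0$, and $\P(G)+\xi\,\E[\xi\mathbf 1_G]$ under $\P_1$. This gives (a) with $\gamma_k=|\E[\xi\mathbf 1_G]|$.

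To bound $\gamma_k$, let $\overline W_i$ be the average of $W$ at the two ends of $J_i$. The $\Delta(J_i)$ are independent $N(0,\ell/4)$ variables, independent of the values of $W$ at all endpoints. For every real $w$,
\[
\E\big[\sgn\Delta(J_i)\,\mathbf 1\{w+\Delta(J_i)\le0\}\big]=-\Pb(2|w|/\sqrt\ell).
\]
Hence $\gamma_k=\E\prod_i\Pb(2|\overline W_i|/\sqrt\ell)$. Restrict the expectation to the event that $|W|\le\sqrt\ell$ at all endpoints. From any point of $[-\sqrt\ell,\sqrt\ell]$, the next endpoint value lies in this interval with probability at least $\Phi(2)-\frac12$. Since $\Pb(2)(\Phi(2)-\frac12)>1/100$,
\[
\gamma_k\ge100^{-k-1}\,\P(|W_{t_0}|\le\sqrt\ell).
\]
The last probability is at least $k^{-1/2}$ times a positive constant depending only on $\mathscr T/t_0$. As $e^5>100$, we obtain $\gamma_k\ge\kappa e^{-5k}$.

For (b), let $H=\{|\widehat C-\P(G)|\ge\gamma_k/2\}$. The error is at least $\gamma_k/2$ on $H$ under $\P_0$, and on $H^c$ under $\P_1$. The law of $(W,\zeta)$ under $\P_1$ has density $2\cdot\mathbf 1\{\zeta=\xi\}$ with respect to its law under $\P_0$. Therefore $2\P_0(H)+\P_1(H^c)\ge1$, and one of the two probabilities is at least $\frac13$.
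\end{proof}

\begin{proof}[Proof of Theorem \ref{pure}]
A clock $T$ and its inverse $A$ have the same germ $\sigma$-field. Indeed, on $\{T_t\ge a\}$ the path $A|_{[0,a]}$ is a Borel function of $T|_{[0,t]}$, and for each $t>0$ these events exhaust the space as $a\downarrow0$. The same holds with the roles exchanged. Moreover $\{T_t\le a\}=\{A_a\ge t\}$, so the $T_t$ are stopping times exactly when $A$ is adapted. The last assertion of the theorem now follows from Blumenthal's law.

Suppose that the germ is trivial, and let $(a_j)$ be given by Lemma \ref{vershik} for $A$. Inside each interval $(a_{j+2},a_{j+1})$ choose infinitely many disjoint groups of $k+1$ disjoint intervals. Use the signs of Lemma \ref{parity} for these groups as the binary digits of $U_j$. The $U_j$ are independent and uniform, and $U_j$ is a function of $W|_{[0,a_{j+1}]}$.

Build $A$ from $(U_j)$ as in Lemma \ref{vershik}, and let $T$ be its inverse. Then $T$ has law $\nu$. For $a\in[a_{j+1},a_j)$ the variable $A_a$ is almost surely a function of $(U_i)_{i\ge j}$, hence of $W|_{[0,a]}$. So $A$ is adapted to the completed filtration of $W$. Finally, $T$ is a function of the signs, and Lemma \ref{parity} gives \eqref{ind}.
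\end{proof}

\end{document}
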